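# Column generation with nonlinear subproblems: A nearly tight deterministic trade-off between degree and number of columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear column generation replaces the linear subproblem by a richer convex one, in the hope that fewer columns will be needed. We determine how many can be saved when a known separable, convex, Lipschitz continuous function is minimized over a closed convex set in $\mathbb R^n$. The set is accessed only through exactly solved subproblems with convex, differentiable and coercive objectives. For deterministic algorithms the answer is governed by one number, the asymmetry $\kappa$ of the Bregman distances of these objectives. At relative accuracy below $1/(8n)$, at least $\sqrt{n/\kappa}/1000$ columns are necessary in the worst case, whatever is done in the master problem. Conversely, every differentiable convex penalty function on $\mathbb R$ with asymmetry $\kappa$ yields an algorithm that needs $1+\sqrt{n/\kappa}$ columns, up to factors polylogarithmic in the dimension and the accuracy. Up to such factors, the optimal number of columns is therefore $1+\sqrt n/d$ for arbitrary convex polynomial subproblems of degree $d\ge2$, and $1+\sqrt{n/p}$ for smoothed $\ell_p$ regression subproblems. The lower bound holds already for linear programming feasibility.

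**Key words:** Column generation, nonlinear simplicial decomposition, oracle complexity, convex polynomials, Bregman distance, penalty functions, path following.

## 1 Introduction

### 1.1 Origin of the question

In Dantzig–Wolfe decomposition [DaW60] and simplicial decomposition [vHo77, HLV87], columns are obtained by minimizing linear functions. They are typically extreme points, and many may be required to span a solution. Nonlinear subproblems produce other columns. The idea appears in the price schedules of Jennergren [Jen73] and in *nonlinear simplicial decomposition* (NSD) [LPR97].

García, Marín and Patriksson [GMP03] place such methods in a general framework and prove convergence and identification results. Their motivation is that a better approximation of the objective in the subproblem should reduce the number of columns. Their analysis does not quantify this reduction.

Two cases are familiar. If the subproblem is the original problem, one column is enough. If it is a quadratic program with a freely chosen matrix, path following handles $n$ inequalities with $O(\sqrt n)$ subproblems per digit of accuracy [Ren88, TKC14]. Between them lie the higher-order models of tensor methods [Nes21], $p$-th power penalties, and many other choices. We ask how much each of them saves when it is used in the best possible way.

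### 1.2 Results and related work

We assign to a convex function an *asymmetry* $\kappa\in[1,\infty]$, which compares its growth above a tangent plane in opposite directions. For deterministic algorithms that access the feasible set only through coercive, differentiable convex subproblems, we prove two statements.

1. Subproblems of asymmetry at most $\kappa$ require $\Omega(\sqrt{n/\kappa})$ columns at relative accuracy below $1/(8n)$. They may couple all variables and contain any number of auxiliary variables.
2. For separable convex Lipschitz objectives, this number is attained, up to polylogarithmic factors, with copies of *any* univariate penalty of asymmetry $\kappa$.

The largest asymmetry of a convex polynomial of degree $d$ is of order $(d/\log d)^2$, and that of $|t|^p$ is of order $p/\log p$. Raising the degree thus saves a factor almost linear in $d$. Plain powers achieve only about the square root of that saving, and no fixed degree changes the exponent of $n$.

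The closest work is that of Adil, Bullins, Jambulapati and Sidford [ABJS24]. They show that an oracle for smoothed $\ell_p$ regression improves the exponent of $n$ in the number of calls needed for $\ell_s$ regression, $s>p$. They raise the question of similar improvements for linear programming. Corollary 2.7 answers it for deterministic black-box reductions. Such subproblems do improve exponents for structured problems, such as unit capacity flows [KLS20], and our lower bound does not apply to those.

The lower bounds of [ToY96, AGV22] concern particular families of interior point methods, while those of [ABJS24] concern zero-respecting proximal methods. For recent upper bounds with linear subproblems, see [HWP26].

Our lower bound uses a resisting oracle in the sense of [NeY83], a reweighting lemma in the spirit of [Coh+15], and the freezing of coordinates used in discrepancy theory [LoM15]. Its main step is Proposition 3.3, which uses only convexity and approximate symmetry of level sets. The upper bound borrows the square-root coordinates of target following [JRTV96], and uses a one-sided neighbourhood of the central path (cf. [AiZ05]). Its main step is Lemma 4.1, which turns any sufficiently asymmetric penalty into a price schedule that permits long steps.

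Section 2 states the model and the results. Sections 3 and 4 prove the two bounds, and Section 5 discusses their scope.

## 2 A model of column generation

We consider the problem

$$\underset{x\in X}{\text{minimize}}\ \ f(x):=\sum_{i=1}^n f_i(x_i).\qquad[\mathrm{CP}(f,X)]$$

Throughout, $e$ is the vector of ones, $e_i$ is a unit vector, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural unless a base is shown. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

**Assumption 2.1** (Problem data). *We have $n\ge2$ and $0<\varepsilon\le R$. Further:*

(a) *Each $f_i:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz.*

(b) *The set $X\subseteq\mathbb R^n$ is closed and convex. It contains a given point $x^0$ and an optimal solution $x^*$ with $\|x^*-x^0\|_\infty\le R$.*

The relative accuracy is $\varepsilon/R$, and we write $L:=\log(2nR/\varepsilon)$.

### 2.1 The algorithm

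A *subproblem objective* is a convex, differentiable and coercive function $q:\mathbb R^n\times\mathbb R^k\to\mathbb R$, for any $k\ge0$. It defines the column generation problem

$$\underset{x\in X,\ \tau\in\mathbb R^k}{\text{minimize}}\ \ q(x,\tau).\qquad[\mathrm{CG}(q,X)]$$

The $x$-part of a solution is the *column*. Table 1 describes the algorithms that we allow for a class $\mathcal Q$ of subproblem objectives.

**Table 1: The conceptual algorithm**

---

0. (*Initialization*): The data $f$, $x^0$, $R$ and $\varepsilon$ are known. The set $X$ is not.
1. (*Master step*): Perform any deterministic computation on the data and on all earlier subproblem solutions. Either return a point and stop, or select $q\in\mathcal Q$.
2. (*Column generation*): Obtain an exact solution of $\mathrm{CG}(q,X)$. Go to Step 1.

---

Step 1 may include the exact solution of a restricted master problem, with any rule for retaining columns. The returned point must lie in $X$ and have value at most $f(x^*)+\varepsilon$, for every instance satisfying Assumption 2.1. We denote by $N(\mathcal Q)=N(\mathcal Q;n,R,\varepsilon)$ the least worst-case number of columns with which this can be achieved.

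**Definition 2.2** (Asymmetry). For a differentiable convex function $q$, let
$$D_q(z,h):=q(z+h)-q(z)-\nabla q(z)^{\mathrm T}h.$$
The *asymmetry* $\kappa(q)$ is the infimum of all $\kappa\ge1$ such that

$$D_q(z,-h/\kappa)\le D_q(z,h)\qquad\text{for all } z,h.\tag{1}$$

It is $\infty$ if there is no such $\kappa$. □

This is akin to the symmetry coefficient of [BBT17], which instead compares the two orders of the arguments of a Bregman distance.

The function $t\mapsto D_q(z,th)$ is continuous and nondecreasing for $t\ge0$, so (1) holds for every finite $\kappa\ge\kappa(q)$. Condition (1) involves only restrictions of $q$ to lines. It is preserved by affine substitutions, nonnegative combinations and averages. Convex quadratics have asymmetry $1$.

We study three classes of subproblem objectives, with $z=(x,\tau)$:

- $\mathcal B_\kappa$ consists of those with $\kappa(q)\le\kappa$.
- $\mathcal P_d$ consists of those that are polynomials of degree at most $d$.
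- $\mathcal F(\varphi)$, for a differentiable convex *penalty* $\varphi:\mathbb R\to\mathbb R$, consists of those that are the sum of a convex quadratic and finitely many terms $w_j\varphi(a_j^{\mathrm T}z+b_j)$ with $w_j\ge0$.

Note that $\mathcal F(\varphi)\subseteq\mathcal B_{\kappa(\varphi)}$.

### 2.2 The main results

**Theorem 2.3** (Lower bound). *Let $n\ge2$ and $1\le\kappa<\infty$. Consider a deterministic algorithm that solves at most $\sqrt{n/\kappa}/1000$ subproblems from $\mathcal B_\kappa$ and returns a vector. There is a linear subspace $X$, containing a vector $x^*$ with $e\le x^*\le4ne$, for which the returned vector is not a strictly positive element of $X$.*

*Consequently, if $\varepsilon<R/(8n)$, then*
$$N(\mathcal B_\kappa)>\frac1{1000}\sqrt{n/\kappa},$$
*even for one fixed, continuously differentiable $f$.*

**Theorem 2.4** (Upper bound). *Let Assumption 2.1 hold. For every differentiable convex $\varphi:\mathbb R\to\mathbb R$,*
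$$N(\mathcal F(\varphi))=O\Big(L^2\big(1+\sqrt{nL/\kappa(\varphi)}\,\big)\Big),$$
*where the square root is zero if $\kappa(\varphi)=\infty$.*

For $\varepsilon<R/(8n)$, the two theorems determine $N(\mathcal F(\varphi))$ within a factor $O(L^{5/2})$ for every penalty. Allowing all multivariate objectives of the same asymmetry gains no more than this factor.

### 2.3 Instances of the model

Large asymmetry means that the derivative changes sharply next to a long interval on which it is almost constant.

**Lemma 2.5** (Normal form). *Let $\varphi:\mathbb R\to\mathbb R$ be differentiable and convex, and let $1\le\kappa<\kappa(\varphi)$. There is a function $\psi(u)=w\varphi(\alpha u+\beta)+(\text{an affine function})$, with $w>0$, such that $P_0:=-\psi'$ satisfies*

$$P_0(-1)\ge\kappa,\qquad P_0(0)=0,\qquad P_0(\kappa/2)\ge-2.\tag{2}$$

**Proof.** Take $z,h$ violating (1). Let $\psi(u)=wD_\varphi(z,uh/\kappa)$, with $w$ chosen so that $\psi(-1)=\kappa$. Then $\psi\ge0$, $\psi(0)=0$ and $\psi(\kappa)<\kappa$. Convexity gives $-\psi'(-1)\ge\psi(-1)$ and $\psi'(\kappa/2)\le2\psi(\kappa)/\kappa$. □

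**Proposition 2.6** (Polynomials and powers).

(a) *Let $d\ge2$. Every convex polynomial of degree at most $d$, in any number of variables, has asymmetry $O(d^2/\log^2d)$. Some univariate one has asymmetry $\Omega(d^2/\log^2d)$.*

(b) *For real $p\ge2$, $\kappa(|\cdot|^p)=\Theta(p/\log p)$.*

**Proof.** (a) Let $T_d$ be the Chebyshev polynomial. A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_d(|t|)$ for $|t|\ge1$ [Riv90]. The identity $T_d(\cosh\theta)=\cosh d\theta$ gives $T_d(1+t)\le\exp(d\sqrt{2t})$ for $t\ge0$, and $T_d(1+t)\ge\frac12\exp(d\sqrt t)$ for $0\le t\le1$.

Suppose that (1) fails for some $\kappa\ge1$ on some line, and apply Lemma 2.5 to the restriction. Then $|P_0+1|\le1$ on $[0,\kappa/2]$, so
$$\kappa+1\le T_d(1+4/\kappa)\le\exp(3d/\sqrt\kappa).$$
Thus $\kappa\le d$ or $\sqrt\kappa\le3d/\log d$, which proves the upper estimate.

For the lower estimate we may assume that $j:=\lfloor d/2\rfloor-1\ge5$. Put $\kappa=(j/(3\log j))^2\ge1$, and let $\varphi''(u)=T_j(1-2u/\kappa)^2$. Then $\varphi''\le1$ on $[0,\kappa]$, while $\varphi''\ge j^6/4$ on $[-1,-\frac12]$. Hence
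$$D_\varphi(0,\kappa)\le j^4/2<j^6/32\le D_\varphi(0,-1),$$
and (1) fails.

(b) Let $8\le\kappa<\kappa(|\cdot|^p)$. In Lemma 2.5, $\psi''$ is proportional to $|u-u_0|^{p-2}$ for some $u_0$. Let $r\ge\kappa/4$ be the maximum of $|u-u_0|$ on $[0,\kappa/2]$. Then $|u-u_0|\ge r-1$ on a unit subinterval of $[0,\kappa/2]$, and $|u-u_0|\le r+1$ on $[-1,0]$. By (2),
$$\frac\kappa2\le\Big(\frac{r+1}{r-1}\Big)^{p-2}\le\exp(16p/\kappa),$$
so $\kappa=O(p/\log p)$.

Conversely, suppose that $\kappa:=p/(2\log2p)\ge1$; otherwise the lower estimate is trivial. Then $(1+1/\kappa)^p>2p$. Therefore $D_{|\cdot|^p}(1,1/\kappa)>p-1=D_{|\cdot|^p}(1,-1)$, and (1) fails. □

Combining this with Theorems 2.3 and 2.4 gives the trade-offs.

**Corollary 2.7** (Degree versus columns). *Let Assumption 2.1 hold, with $\varepsilon<R/(8n)$. For $d\ge2$ and $p\ge2$, the deterministic complexities satisfy*

$$\Omega\Big(1+\frac{\sqrt n\,\log d}{d}\Big)\le N(\mathcal P_d)\le O\Big(L^{5/2}\Big(1+\frac{\sqrt n\,\log d}{d}\Big)\Big),$$

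$$\Omega\Big(1+\sqrt{\frac{n\log p}{p}}\Big)\le N(\mathcal F(|\cdot|^p))\le O\Big(L^{5/2}\Big(1+\sqrt{\frac{n\log p}{p}}\Big)\Big).$$

The class $\mathcal F(|\cdot|^p)$ is that of smoothed $\ell_p$ regression. The Newton, diagonal Newton and projection subproblems of NSD belong to $\mathcal P_2$ when their matrices are positive definite. Since $\|x\|^p$ is a multiple of an average of the functions $|a^{\mathrm T}x|^p$, the lower bound also covers cubic regularization of convex quadratic models. The exponential penalty has infinite asymmetry, so $O(L^2)$ columns suffice with it.

## 3 The lower bound

We answer the subproblems one at a time while maintaining two positive vectors. The first, $a$, could still belong to $X$. The second, $b$, is orthogonal to all columns, and so certifies that their span contains no positive vector. Each subproblem is answered by adding one sharp peak to $a$ and one to $b$.

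We begin with two simplifications.

First, every $q\in\mathcal B_\kappa$ is strictly convex. Otherwise $q$ is affine on a maximal nontrivial segment of some line, and this segment is bounded by coercivity. Applying (1) at an endpoint, with $h$ pointing into the segment, extends the segment.

Second, we may assume that $k=0$. The minimizer $\tau(x)$ of $q(x,\cdot)$ is unique, so it carries no information beyond $x$. The function $\bar q(x)=q(x,\tau(x))$ is convex, coercive and differentiable, and
$$D_{\bar q}(x,h)=\min_\sigma D_q\big((x,\tau(x)),(h,\sigma)\big).$$
Hence $\kappa(\bar q)\le\kappa(q)$.

### 3.1 Spikes

**Definition 3.1** (Spike). Fix $0<\lambda\le1/25$, and let $I$ be a set of indices. A *simple spike on $I$* is a vector $e_i-r$, where $i\in I$, $r$ is supported on $I$, $\|r\|_\infty\le\lambda$ and $\|r\|^2\le\lambda$. A *spike on $I$* is a convex combination of two simple spikes on $I$. □

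A spike has the form $u=\hat u-r$. Here $r$ satisfies the same bounds, and $\hat u\ge0$ has at most two nonzero entries, which sum to one. In particular, $\|u\|\ge1/\sqrt2-1/5>1/2$.

The next proof adapts the reweighting of leverage scores in [Coh+15].

**Lemma 3.2** (Existence of spikes). *If $M$ is a subspace with $\dim M<\lambda|I|$, then some simple spike on $I$ is orthogonal to $M$.*

**Proof.** Let $m_l^{\mathrm T}$ be the rows of a matrix whose columns form a basis of $M$. For $\delta>0$ and $w\in(0,1]^I$, put $G=\delta\,\mathrm{Id}+\sum_{l\in I}w_lm_lm_l^{\mathrm T}$. Choose $w$ to minimize
$$\log\det G-\lambda\sum_{l\in I}\log w_l.$$
A minimizer exists, since this function tends to infinity when some $w_l\to0$.

The optimality conditions give $t_l:=w_lm_l^{\mathrm T}G^{-1}m_l\le\lambda$, with equality if $w_l<1$. Since $\sum_lt_l\le\dim M<\lambda|I|$, some $w_i$ equals $1$.

Set $r_l=w_lm_l^{\mathrm T}G^{-1}m_i$ for $l\in I$. Then $|r_l|\le\sqrt{w_lt_lt_i}\le\lambda$, and
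$$\|r\|^2\le m_i^{\mathrm T}G^{-1}(G-\delta\,\mathrm{Id})G^{-1}m_i\le\lambda.$$
Moreover, $m_i-\sum_lr_lm_l=\delta G^{-1}m_i$ has squared norm at most $\delta\lambda$. Let $\delta\to0$ along a sequence on which $i$ is constant and $r$ converges. □

### 3.2 Answering one subproblem

**Proposition 3.3** (One step). *Let $q\in\mathcal B_\kappa$ and $s>0$, and put $S=10\kappa s$. Let $V$ be a subspace, and let $a,b$ satisfy $b\perp V$ and $a^{\mathrm T}b\ne0$. Let $M$ be a subspace containing $V$, $a$ and $b$. Let $I,J$ be disjoint index sets with $\dim M+3<\lambda\min\{|I|,|J|\}$. Then one of the following holds.*

(a) *The minimizer of $q$ over $V+\operatorname{span}\{a\}$ lies in $V$.*

(b) *There are spikes $u,v\perp M$, one on $I$ and the other on $J$, such that the minimizer of $q$ over $V+\operatorname{span}\{a+Su,\ a-sv\}$ has the form*

$$x=w+\alpha\big(a+\theta Su-(1-\theta)sv\big),\qquad w\in V,\quad\theta\le\tfrac12.\tag{3}$$

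**Proof.** For $\alpha\in\mathbb R$, let $x_\alpha$ minimize $q$ over $\alpha a+V$. Put $g(\alpha)=q(x_\alpha)$ and $y_\alpha=\nabla q(x_\alpha)$. The vectors $x_\alpha$ and $y_\alpha$ depend continuously on $\alpha$, and $y_\alpha\perp V$. As $a\notin V$, the function $g$ is strictly convex and coercive, with $g'(\alpha)=y_\alpha^{\mathrm T}a$.

Let $\alpha_0$ minimize $g$. If $\alpha_0=0$, then (a) holds. Otherwise, replacing $q(x)$ by $q(-x)$ if necessary, we may assume that $\alpha_0>0$.

*Step 1: Choice of a level and of the spikes.* For $\beta\in[0,\alpha_0]$, define $\beta^+\ge\alpha_0$ by $g(\beta^+)=g(\beta)$, and set
$$\gamma=\min\{3\beta,\beta^+\},\qquad\bar\beta=(\beta+\gamma)/2.$$
These are continuous functions of $\beta$. Call $(u,v)$ *admissible for $\beta$* if $u$ is a spike on $I$, $v$ is a spike on $J$, and both are orthogonal to $M$, $y_\beta$, $y_{\bar\beta}$ and $y_\gamma$. By Lemma 3.2, every $\beta$ has an admissible pair of simple spikes.

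For $h\perp b$, let $\Phi(h)$ be the minimum of $q$ over $V+\operatorname{span}\{a+h\}$. This subspace has constant dimension, since $b^{\mathrm T}(a+h)\ne0$. Thus $\Phi$ is continuous, and so is
$$\Gamma(\beta,u,v):=\min\{\Phi(-su),\Phi(-sv)\}-g(\beta).$$

At $\beta=0$, every admissible pair has $\Gamma<0$. Indeed, the derivative of $q$ at $x_0$ in the direction $a-su$ is $g'(0)<0$.

At $\beta=\alpha_0$, every admissible pair has $\Gamma>0$. Indeed, $x_{\alpha_0}$ is then the unique minimizer over $V+\operatorname{span}\{a,u\}$. It is not in $V+\operatorname{span}\{a-su\}$, because $\alpha_0\ne0$ and $u$ is a nonzero vector orthogonal to $V$ and $a$. The same holds for $v$.

Consider the set of $\beta$ having an admissible simple pair with $\Gamma\ge0$, and the corresponding set for $\Gamma\le0$. Both are nonempty, both are closed by compactness of the set of simple spikes, and together they cover $[0,\alpha_0]$. They therefore have a common point $\beta$, necessarily in $(0,\alpha_0)$.

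On the segment joining the two pairs belonging to this $\beta$, there is an admissible pair with $\Gamma=0$. After interchanging the names $u$ and $v$ if necessary,

$$\Phi(-sv)=\ell\le\Phi(-su),\qquad\text{where }\ell:=g(\beta).\tag{4}$$

*Step 2: The level set of $\Phi$ is nearly symmetric.* Let $E=\operatorname{span}\{u,v\}$ and
$$K=\{(\alpha,h)\in\mathbb R\times E\mid q(\alpha a+h+w)\le\ell\text{ for some }w\in V\}.$$
This convex set contains $(\beta,0)$ and $(\gamma,0)$. For $\xi\in\{\beta,\bar\beta,\gamma\}$ we have $y_\xi\perp V+E$. Hence, for $x=\alpha a+h+w$,

$$q(x)=g(\xi)+g'(\xi)(\alpha-\xi)+D_q(x_\xi,x-x_\xi).\tag{5}$$

Taking $\xi=\beta$ shows that $\alpha\ge\beta$ on $K$. If $\gamma=\beta^+$, taking $\xi=\gamma$ shows that $\alpha\le\gamma$ on $K$.

Let $\Sigma=\{h\mid(\bar\beta,h)\in K\}$, a convex set containing $0$. By (5), it consists of the $h\in E$ such that $D_q(x_{\bar\beta},h+w)\le\ell-g(\bar\beta)$ for some $w\in V$. Thus (1) gives $-\Sigma\subseteq\kappa\Sigma$.

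Now let $(\alpha,h)\in K$.

- Suppose that $\alpha\le\gamma$. Join $(\alpha,h)$ to whichever of $(\beta,0)$ and $(\gamma,0)$ lies on the other side of $\bar\beta$. The segment contains $(\bar\beta,th)$ with $t\ge\frac12$. Since $\alpha\ge\beta\ge\bar\beta/2$, we get $h/\alpha\in(4/\bar\beta)\Sigma$.
- Suppose that $\alpha>\gamma$. Then $\gamma=3\beta$ and $\bar\beta=2\beta$. The segment to $(\beta,0)$ contains $(\bar\beta,th)$ with $t\ge\beta/\alpha$, so $h/\alpha\in(2/\bar\beta)\Sigma$.

The set
$$Z:=\{h/\alpha\mid(\alpha,h)\in K\}=\{h\in E\mid\Phi(h)\le\ell\}$$
is convex, being a perspective image of $K$, and it contains $0$. We have shown that $\Sigma\subseteq\bar\beta Z\subseteq4\Sigma$. Consequently,

$$-Z\subseteq4\kappa Z.\tag{6}$$

*Step 3: Location of the minimizer.* By (4), $-sv\in Z$. We also have

$$-tsu\notin Z\qquad\text{for }t>1.\tag{7}$$

Otherwise some point $\alpha(a-tsu)+w$, with $\alpha>0$, has value at most $\ell$. A strict convex combination of this point and $x_{\alpha_0}$ lies in $V+\operatorname{span}\{a-su\}$. Its value is below $\ell$, contrary to (4).

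Let $x$ minimize $q$ over the subspace in (b). Then $q(x)\le\Phi(-sv)=\ell$, so the coefficient $\alpha$ of $a$ in $x$ is at least $\beta>0$. Thus $x$ has the form (3) for some real $\theta$, and
$$h:=\theta Su-(1-\theta)sv\in Z.$$

Write $-\theta Su=-h-(1-\theta)sv$. By (6), this vector lies in $(4\kappa+1-\theta)Z$ if $\frac12<\theta\le1$, and in $4\kappa\theta Z$ if $\theta>1$. In either case $-Su\in9\kappa Z$, that is, $-\frac{10}9su\in Z$. This contradicts (7), so $\theta\le\frac12$. □

### 3.3 Proof of Theorem 2.3

Set
$$s=\sqrt{n/\kappa},\qquad S=10\kappa s=10n/s,\qquad\lambda=\frac1{4S},\qquad T=\lfloor s/1000\rfloor.$$

After $t$ subproblems, let $V$ be the span of the columns returned. Let $U$ be the span of the gradients of the respective objectives at those columns. We maintain vectors $a,b,\nu,\nu'$ such that:

- (i) $V\perp U$, $a\perp U$ and $b\perp V$;
- (ii) $e^{\mathrm T}a=a^{\mathrm T}b=n$;
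- (iii) $a\ge e+\nu$ and $b\ge e+\nu'$;
- (iv) $\|\nu\|_\infty,\|\nu'\|_\infty\le\frac12$ and $\|\nu\|^2,\|\nu'\|^2\le tS$.

Initially, $a=b=e$ and $\nu=\nu'=0$.

Suppose that $t<T$, so that $n\ge10^6$, and that the algorithm selects $q$. Call an index $i$ *free* if $|\nu_i|,|\nu_i'|\le\frac14$. By (iv), at most $32TS\le0.32n$ indices are not free. Choose disjoint sets $I,J$ of free indices, each of size at least $n/3$. Let
$$M=V+U+\operatorname{span}\{e,a,b,\nu,\nu'\}.$$
Then
$$\dim M+3\le2T+6\le8T<s/120=\lambda n/3,$$
so Proposition 3.3 applies.

In case (a), return the minimizer described there. Its gradient is orthogonal to $V$ and $a$, so the invariants hold with the same four vectors.

In case (b), return the vector $x$ in (3), and put
$$a^+=a+Su,\qquad b^+=b+\sigma v,\qquad\sigma=\frac{n}{(1-\theta)s\|v\|^2}.$$
Here $0<\sigma\le8n/s\le S$.

We verify the invariants. The new gradient is orthogonal to the subspace over which $x$ is optimal, and hence to $V$, $x$ and $a^+$. Both $x$ and $a^+$ are orthogonal to $U$, and $b^+\perp V$. Since $u$ and $v$ have disjoint supports and are orthogonal to $M$,
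$$(b^+)^{\mathrm T}x=\alpha\big(n-\sigma(1-\theta)s\|v\|^2\big)=0.$$
This proves (i), and the same orthogonality relations give (ii).

Write $u=\hat u-r$ and set $\nu^+=\nu-Sr$, which preserves (iii). Only free coordinates change, each by at most $S\lambda=\frac14$. Since $u\perp\nu$, we have $|\nu^{\mathrm T}r|=|\nu^{\mathrm T}\hat u|\le\frac14$. Thus
$$\|\nu^+\|^2\le\|\nu\|^2+S/2+S^2\lambda\le\|\nu\|^2+S.$$
The vector $\nu'$ is updated in the same way, using $v$ and $\sigma$. This proves (iv).

When the algorithm stops, $a,b\ge\frac12e$ and $a\le ne$. Since $n-T>T+1$, there is a vector $h\perp U$ outside $V+\operatorname{span}\{a\}$, with $\|h\|_\infty\le\frac16$. Consider
$$X_1=V+\operatorname{span}\{a\},\qquad X_2=V+\operatorname{span}\{a+h\}.$$
Each contains all the columns and is orthogonal to all the gradients. Every answer was therefore the exact solution of its subproblem for both sets. The vectors $3a\in X_1$ and $3(a+h)\in X_2$ lie between $e$ and $4ne$.

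If the returned vector belongs to both sets, it lies in $X_1\cap X_2=V$. It is then orthogonal to $b>0$, and is not strictly positive. This proves the first assertion.

For the second, take $x^0=0$ and
$$f_i(t)=\begin{cases}\frac12-t,&t\le0,\\ \frac12(1-t)^2,&0\le t\le1,\\0,&t\ge1.\end{cases}$$
On a subspace containing a vector between $e$ and $4ne$, that vector is optimal with value $0$. Any point with value below $\frac12$ is strictly positive. This gives the bound for $R=4n$ and $\varepsilon<\frac12$. The general case follows on replacing $f_i(t)$ by $\vartheta f_i(t/\vartheta)$, where $\vartheta=R/(4n)$. ∎

## 4 The upper bound

We first build a price schedule from the penalty. We then use it for linear objectives with inequality constraints, and finally treat separable objectives.

### 4.1 A price schedule

If a slack is multiplied by $1+u$, the logarithmic barrier multiplies its price by $1/(1+u)$. We replace this factor by $1+P(u)$. The new factor need not be close to the old one. It suffices that it is tangent to it at $u=0$, is regular there, and stays above it over a long range.

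**Lemma 4.1** (Price schedule). *There are absolute constants $\Lambda\ge1$, $c_0>0$ and $\kappa_0\ge1/c_0$ with the following property. If $\kappa_0\le\kappa<\kappa(\varphi)$, then there is a continuous, strictly decreasing $P:\mathbb R\to\mathbb R$, with $P(0)=0$, such that:*

(a) *$|u+P(u)|\le\Lambda|uP(u)|$ for all $u$.*

(b) *If $|uP(u)|\le2c_0\kappa$, then $1+u>0$ and $(1+u)(1+P(u))\ge1$.*

(c) *The function $W(u):=-\int_0^uP$ is a strictly convex quadratic plus an average, over a bounded interval of shifts, of a sum of two terms $w\varphi(\alpha u+\beta)$ with $w>0$.*

**Proof.** Let $\kappa\ge2000$, and take $P_0$ from Lemma 2.5. It is continuous and nonincreasing.

*Step 1: A window of controlled variation.* For $i\ge1$, let $t_i$ be the largest $t$ with $P_0(t)\ge2^i$, or $-\infty$ if there is none. Then $-1\le t_2<t_1<0$.

Let $i$ be the first index such that $t_{i+1}-t_{i+2}\ge\frac12(t_i-t_{i+1})$. Such an index exists, since otherwise $P_0$ would be unbounded on a bounded interval. By minimality, $t_i-t_{i+1}\le1$. The function
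$$P_1(u)=2^{-i}P_0\big(t_{i+1}+(t_i-t_{i+1})u\big)$$
satisfies
$$P_1(-\tfrac12)\le4,\qquad P_1(0)=2,\qquad P_1(1)=1,\qquad P_1(\kappa/2)\ge-1.$$

Put $P_2(u)=P_1(u)+P_0(u+1)-u/\kappa$. This function is strictly decreasing. Further, $|P_2|\le5$ on $[-\frac12,\kappa/4]$, $P_2(0)-P_2(1)\ge1$, and $P_2(-2)\ge\kappa$.

Let $P_3$ be the convolution of $P_2$ with a fixed smooth probability density supported on $[-\frac18,\frac18]$. On $[-\frac38,\kappa/5]$ we have $|P_3|\le5$, and $|P_3''|$ is bounded by an absolute constant. Also,

$$P_3(-\tfrac18)-P_3(\tfrac98)\ge1,\qquad P_3(-3)\ge\kappa.\tag{8}$$

*Step 2: A hyperbola touching from below.* Let $H(u)=5000/(u+200)$, and let $u_*$ minimize $P_3-H$ on $[-3,\kappa/5]$.

The point $\frac98$ has a smaller value than every point of $[-3,-\frac18]$, by (8) and $H(-3)-H(\frac98)<1$. It also has a smaller value than every point of $[200,\kappa/5]$, since $H(\frac98)-H(200)>10$. Therefore $-\frac18<u_*<200$ and $P_3'(u_*)=H'(u_*)$.

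With $B=u_*+200$, define
$$P(u)=\frac{P_3(u_*+Bu)-P_3(u_*)}{H(u_*)},\qquad u_-=\frac{-3-u_*}B,\qquad u_+=\frac{\kappa/5-u_*}B.$$
Property (c) holds by construction. We have $P(0)=0$, $P'(0)=-1$ and $u_->-1$. The minimality of $u_*$ gives

$$1+P(u)\ge\frac1{1+u},\qquad u\in[u_-,u_+].\tag{9}$$

*Step 3: The estimates.* There are absolute constants $c_1,C_1>0$ such that $|P''|\le C_1$ on $[-c_1,c_1]$. Decrease $c_1$, if necessary, so that $c_1\le\frac12$ and $|P(u)|\ge|u|/2$ on this interval. There,
$$|u+P(u)|\le C_1u^2/2\le C_1|uP(u)|.$$
Outside the interval, $u$ and $P(u)$ have opposite signs and absolute values at least $c_1/2$. Thus $|u+P(u)|\le(2/c_1)|uP(u)|$, and (a) follows.

Finally,
$$|u_-|\ge\frac1{140},\qquad P(u_-)\ge\frac{\kappa-5}{26},\qquad u_+\ge\frac{\kappa}{4000},\qquad|P(u_+)|\ge\frac{c_1}2.$$
For a suitable absolute $c_0$, therefore, $|uP(u)|>2c_0\kappa$ at $u_-$ and $u_+$. By monotonicity, the same holds beyond these points. Now (9) gives (b). Take $\kappa_0=\max\{2000,1/c_0\}$. □

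### 4.2 Linear objectives

Let $Y\subseteq\mathbb R^m$ be closed and convex, with $e\in Y\subseteq\{x\mid e^{\mathrm T}x=m\}$. We consider

$$\text{minimize }\ c^{\mathrm T}x\qquad\text{subject to }\ x\in Y,\quad x\ge0.\qquad[\mathrm{LP}(c,Y)]$$

The subproblems are solved over $Y$, so the inequalities play the role of coupling constraints. We may assume that $c\ne0$.

Let $\kappa=\min\{\kappa(\varphi)/2,\,m\}$. We distinguish two cases.

- If $\kappa\ge\kappa_0$, take $P$ and $W$ from Lemma 4.1, and set $s=\sqrt{c_0\kappa}\ge1$ and $\eta=1/(2\Lambda+1)$.
- Otherwise, take $P(u)=-u$, $W(u)=u^2/2$, $s=\frac12$ and $\eta=1$. This *quadratic case* is a standard short-step method.

In both cases, put
$$\rho=s/\eta,\qquad\delta=\frac{s}{4(\rho+\sqrt m)}.$$

**Table 2: Path following with a price schedule**

---

0. (*Initialization*): Set $x=e$, $\mu=2\sqrt m\|c\|_\infty$ and $y=c+(\mu+\|c\|_\infty)e$.
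1. (*Target*): Set $\omega_j=\sqrt{x_jy_j/\mu}$ and $\hat\omega=\omega-\eta(\omega-e)$. Set $\hat x_j=x_j\hat\omega_j/\omega_j$ and $\hat y_j=y_j\hat\omega_j/\omega_j$.
2. (*Column generation*): Let $x^+$ minimize, over $z\in Y$,
$$q(z)=(c-\hat y)^{\mathrm T}z+\sum_{j=1}^m\hat x_j\hat y_j\,W(z_j/\hat x_j-1).$$
Set $y^+=c-\nabla q(x^+)$.
3. (*Update*): Set $(x,y,\mu):=(x^+,y^+,\mu/(1+\delta)^2)$. If $x^{\mathrm T}y\le\varepsilon$, return $x$. Otherwise, go to Step 1.

---

**Theorem 4.2** (Linear objectives). *For every differentiable convex $\varphi:\mathbb R\to\mathbb R$, a feasible $\varepsilon$-optimal solution of $\mathrm{LP}(c,Y)$ can be found deterministically with*
$$O\Big(\big(1+\sqrt{m/\kappa(\varphi)}\,\big)\log\big(m(2+\|c\|_\infty/\varepsilon)\big)\Big)$$
*separable, strongly convex subproblems from $\mathcal F(\varphi)$.*

**Proof.** We show that the following hold at the start of every iteration:

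$$x\in\arg\min_{z\in Y}(c-y)^{\mathrm T}z,\qquad x,y>0,\qquad\|\omega-e\|\le\rho.\tag{10}$$

Except in the quadratic case, we also maintain $\omega\ge e$.

Initially, $c-y$ is a multiple of $e$ and $1\le\omega_j\le1+1/(2\sqrt m)$. All the conditions therefore hold.

*One iteration.* The first condition in (10) holds for $(x^+,y^+)$ by optimality in Step 2. Together with the same condition for $(x,y)$, it gives
$$(x^+-x)^{\mathrm T}(y^+-y)\ge0.$$

Put $u_j=x_j^+/\hat x_j-1$, $v_j=P(u_j)$ and $\Delta=\eta(\omega-e)$. Then $y_j^+=\hat y_j(1+v_j)$ and $u_jv_j\le0$. The last inequality becomes $\sum_j(\hat\omega_ju_j-\Delta_j)(\hat\omega_jv_j-\Delta_j)\ge0$, that is,

$$\sum_j\Big(\hat\omega_j^2|u_jv_j|+\Delta_j\hat\omega_j(u_j+v_j)\Big)\le\|\Delta\|^2\le s^2.\tag{11}$$

Once positivity has been checked, we write $\omega_j^+=\sqrt{x_j^+y_j^+/\mu}$, using the old $\mu$. Thus $(\omega_j^+)^2=\hat\omega_j^2(1+u_j)(1+v_j)$.

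In the quadratic case, $\hat\omega=e$, and (11) gives $\|u\|^2\le\frac14$. Hence $x^+,y^+>0$ and $\omega_j^+=\sqrt{1-u_j^2}$. It follows that $\|\omega^+-e\|\le\frac14=\rho-s/2$.

In the other case, $\hat\omega\ge e$ and $0\le\Delta_j/\hat\omega_j\le\eta/(1-\eta)=1/(2\Lambda)$. Lemma 4.1(a) and (11) give

$$\sum_j\hat\omega_j^2|u_jv_j|\le2\|\Delta\|^2\le2c_0\kappa.\tag{12}$$

Lemma 4.1(b) therefore applies in every coordinate. Hence $x^+,y^+>0$ and $\omega^+\ge\hat\omega\ge e$. Further,
$$(\omega_j^+-1)^2-(\hat\omega_j-1)^2\le(\omega_j^+)^2-\hat\omega_j^2\le\hat\omega_j^2(u_j+v_j)\le\Lambda\hat\omega_j^2|u_jv_j|.$$
Summing and using (12), we obtain
$$\|\omega^+-e\|^2\le\big((1-\eta)^2+2\Lambda\eta^2\big)\|\omega-e\|^2=(1-\eta)\|\omega-e\|^2.$$
So again $\|\omega^+-e\|\le\rho-s/2$.

The update of $\mu$ multiplies $\omega^+$ by $1+\delta$. In both cases,

$$\|(1+\delta)\omega^+-e\|\le\rho-s/2+\delta(\rho+\sqrt m)=\rho-s/4.\tag{13}$$

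This completes the induction.

*Number of iterations.* For every feasible $z$, (10) yields
$$c^{\mathrm T}(x-z)\le y^{\mathrm T}(x-z)\le y^{\mathrm T}x\le\mu(\rho+\sqrt m)^2.$$
Our choices give $\rho=O(\sqrt m)$ and $1/\delta=O(1+\sqrt{m/\kappa(\varphi)})$. The stated count follows.

*Finite sums.* It remains to replace the average in Lemma 4.1(c) by a finite sum, so that the objective lies in $\mathcal F(\varphi)$. Riemann sums give objectives $\tilde q$ with a common modulus of strong convexity $\sigma>0$. Their gradients converge to $\nabla q$ uniformly on compact sets.

By (12), the pair $(x^+,y^+)$ lies in a compact set of positive vectors that does not depend on $Y$. If $\tilde x$ minimizes $\tilde q$ over $Y$, the two optimality conditions give
$$\sigma\|\tilde x-x^+\|\le\|\nabla\tilde q(x^+)-\nabla q(x^+)\|.$$
Thus $(\tilde x,\,c-\nabla\tilde q(\tilde x))$ converges to $(x^+,y^+)$, uniformly in $Y$.

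The perturbed pair satisfies the first condition in (10) exactly. The remaining conditions hold with a margin, by (13) and $(1+\delta)\omega^+\ge(1+\delta)e$. A sufficiently fine sum, chosen without knowledge of $Y$, therefore preserves all of them. □

### 4.3 Proof of Theorem 2.4

We use piecewise linear approximation, as in [HoS90], on a geometric grid that permits iterative refinement (cf. [AKPS19]).

Let $\zeta=\varepsilon/(16n)$. Let $R_0$ be the smallest number of the form $2^j\zeta$ that is at least $R$, and put $R_t=2^tR_0$. We construct points $x^t\in X$ with $\|x^t-x^*\|_\infty\le R_t$, for $t\le\lceil\log_2(2nR/\varepsilon)\rceil$.

*The model.* Given $x^t$, let $g_i(h)=f_i(x_i^t+h)-f_i(x_i^t)$. Let $\pi_i$ be the piecewise linear interpolant of $g_i$ at the nodes
$$0,\ \pm\zeta,\ \pm2\zeta,\ \pm4\zeta,\ \dots,\ \pm R_t.$$
On $[-R_t,R_t]$, the function $\pi_i$ is the maximum of $O(L)$ affine functions $\ell_{ij}$. Their slopes lie in $[-1,1]$, and $-2R_t\le\ell_{ij}(0)\le0$. For $|h|\le R_t$,

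$$g_i(h)\le\pi_i(h),\qquad\pi_i(h/2)\le\tfrac12g_i(h)+2\zeta.\tag{14}$$

The first inequality is convexity. For the second, suppose that $|h|\ge2\zeta$. Then $h/2$ lies between two consecutive nodes in the segment from $0$ to $h$, on which $g_i$ lies below its chord. If $|h|<2\zeta$, the inequality follows from the Lipschitz bound.

*Reduction to Theorem 4.2.* For $(x,\tau)\in X\times\mathbb R^n$, write $h=x-x^t$ and
$$\sigma_{ij}=\frac{\tau_i-\ell_{ij}(h_i)}{2R_t-\ell_{ij}(0)}.$$
Let $Y$ be the image of $X\times\mathbb R^n$ under the injective affine map with coordinates
$$\sigma_{ij},\qquad2-\sigma_{ij},\qquad1+h_i/R_t,\qquad1-h_i/R_t.$$
There are $m=O(nL)$ coordinates, and they sum to $m$. The set $Y$ is closed and convex. It contains $e$, which is the image of $(x^t,2R_te)$. Up to a constant, $\sum_i\tau_i$ is a linear function of these coordinates with coefficients bounded by $4R_t$.

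Nonnegativity of the coordinates implies that $\|h\|_\infty\le R_t$ and $\tau_i\ge\pi_i(h_i)$. Conversely, if $\|h\|_\infty\le R_t$ and $\tau_i=\pi_i(h_i)$, then $0\le\sigma_{ij}\le1$, and all coordinates are nonnegative. The resulting problem $\mathrm{LP}(c,Y)$ thus minimizes $\sum_i\pi_i(h_i)$ over $x\in X$ with $\|h\|_\infty\le R_t$.

Solve it to accuracy $\varepsilon/8$ by Theorem 4.2, and let $x^{t+1}$ be the resulting point of $X$. This takes $O(L(1+\sqrt{nL/\kappa(\varphi)}))$ subproblems. In the variables $(x,\tau)$, each is a problem $\mathrm{CG}(q,X)$ with $q\in\mathcal F(\varphi)$.

*Convergence.* We have $\|x^{t+1}-x^*\|_\infty\le2R_t=R_{t+1}$. Comparing with $h=(x^*-x^t)/2$ and using (14) gives
$$f(x^{t+1})-f(x^*)\le\tfrac12\big(f(x^t)-f(x^*)\big)+\varepsilon/4.$$
The initial error is at most $nR$, so the error after $t$ rounds is at most $2^{-t}nR+\varepsilon/2$. Hence $\lceil\log_2(2nR/\varepsilon)\rceil=O(L)$ rounds suffice, and the theorem follows. ∎

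## 5 An example and the scope of the results

Consider a network flow problem with $n$ links and convex, Lipschitz continuous link costs. Let $X$ be its flow polyhedron, and take an inverse polynomial relative accuracy. Up to logarithmic factors, Theorem 2.4 needs $n^{1/2}$ columns with quadratic subproblems, $n^{1/4}$ columns with degree $n^{1/4}$, and a constant number with degree $n^{1/2}$. If the penalty must be a plain power, the same savings call for the exponents $n^{1/2}$ and $n$.

Theorem 2.3 shows that no deterministic method improves on these counts, beyond logarithmic factors, for general sets $X$. This remains so if it stores every column and solves every master problem exactly. The algorithm of Section 4 solves no restricted master problem, so in this model the worst-case saving comes from the shape of the subproblem.

There are three limits to these conclusions. We count subproblems and not the work of solving them, which may grow with the degree. The hard subspaces are not claimed to have network structure. Finally, they are constructed in response to the queries, so the lower bound says nothing about randomized algorithms.
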